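# THE VALUE OF A CLOCK: FIXED-MEMORY PREDICTION OF A HIDDEN MARKOV SOURCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive memory complexity charges a predictor for its data-dependent state but lets its rules follow a predetermined schedule for free. What is that schedule worth? We answer this for a binary Markov chain with flip probability $\epsilon$, observed through noise of level $\delta$. (i) Theorem 1 gives the exact Brier risk of the best time-varying one-bit predictor for every $(\epsilon,\delta)$. On one side of an explicit curve it stores the latest observation. On the other it alternates AND and OR, and beats every time-homogeneous bit. (ii) Theorem 2 gives the excess risk of every larger fixed memory, up to constant factors, as $\epsilon\downarrow0$. Three states give a fractional power of $\epsilon$, four give $\epsilon$ times a polylogarithm, and further states give a strict hierarchy of iterated logarithms. (iii) Consequently, excess risk $\epsilon\ln^\sigma(1/\epsilon)$ needs exactly two bits, exactly three bits, or unboundedly many, depending on $\sigma$.

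## 1 Introduction

*Predictive Memory Complexity* (Anonymous, cited below as PMC) studies prediction with a bounded number of persistent states. Its definition admits time-varying rules, but its results for the binary hidden Markov model do not exploit them. Its Proposition 1 shows, by a computer-checked certificate, that the best *time-homogeneous* bit stores the latest observation. Its general upper bounds use homogeneous machines and, at fixed memory, become vacuous as the source slows down.

This leaves PMC's own quantity undetermined even at one bit. The source is stationary, so a clock carries no information about it, and one might expect the omission to be harmless. It is not, because a clock lets the same state mean different things at different times.

1. Theorem 1 solves the one-bit problem exactly, over all randomized and aperiodic schedules.
2. Theorem 2 determines the order of the risk for every fixed number $K\ge3$ of states under slow switching.
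3. Corollary 1 converts these laws into exact bit budgets.

## 2 Related Work

**Finite memory with a fixed hypothesis.** Time-invariant machines have an error floor (Hellman & Cover, 1970). Time-varying machines remove it with four states (Cover, 1969), and even three (Koplowitz, 1975). Our three-state predictor uses their run tests. Cover et al. (1976) showed that optimal time-varying rules are deterministic likelihood-ratio rules, a reduction we reuse. Tay et al. (2008) proved subexponential error decay in tandem networks, and Berg et al. (2023) survey the area. These problems score a final or limiting decision. Ours scores every step while the hypothesis keeps changing.

**Changing environments.** Monte & Said (2010; 2013) study time-invariant bounded memory in a switching world. With unlimited memory, the filtering error has order $\epsilon\ln(1/\epsilon)$ (Khasminskii & Zeitouni, 1996). Feng & Meng (2026) allow a clock, but their hidden Markov results fix the source and let memory grow. They also use alternating canalizing functions and Tribes, relatives of our constructions, to estimate window counts.

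**Branching programs.** AND/OR amplification goes back to Moore & Shannon (1956), and its constant-width implementation appears in the coin problem (Brody & Verbin, 2010; Steinberger, 2013). The area in Appendix D is a probabilistic counterpart of Wang's (2024) potential for worst-case approximate counting.

## 3 Problem Formulation

### 3.1 What May a Clocked Predictor Do?

Let $Z_t\in\{0,1\}$ be a stationary symmetric Markov chain with flip probability $\epsilon$. The observation $Y_t$ is $Z_t$ flipped independently with probability $\delta$. Take $0<\epsilon,\delta<1/2$, and put $\alpha=1-2\epsilon$ and $\beta=1-2\delta$.

A $K$-state predictor starts independently of the source. It updates by $S_t=U_t(S_{t-1},Y_t,\xi_t)$, with fresh randomness $\xi_t$, and forecasts $g_t(S_t)$. Define
$$\overline R_K=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big(Y_{t+1}-g_t(S_t)\big)^2,\qquad \mathcal E_K=\overline R_K-\overline R_\infty ,$$
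where $\overline R_\infty$ is the Bayes risk. Subscripts count states, so PMC's complexity is $B^\star_{\rm ex}(\Delta)=\min\{B:\mathcal E_{2^B}\le\Delta\}$.

### 3.2 What Must the State Retain?

Put $H_t=2Z_t-1$ and $J_t=\mathbb E[\mathbb E(H_t\mid S_t)^2]$. Let $e_t$ be the error probability of the maximum a posteriori (MAP) guess of $Z_t$ from $S_t$. Since $\mathbb E(2Y_{t+1}-1\mid S_t)=\alpha\beta\,\mathbb E(H_t\mid S_t)$,
$$\min_{g_t}\mathbb E\big(Y_{t+1}-g_t(S_t)\big)^2=\tfrac14(1-\alpha^2\beta^2J_t),\qquad 2e_t\le1-J_t\le4e_t. \tag{1}$$

## 4 Theory

### 4.1 One Clocked Bit

**Theorem 1 (Exact one-bit law).** For all $\epsilon,\delta\in(0,1/2)$,
$$\overline R_2=\frac14\left(1-\alpha^2\beta^4\max\left\{1,\ \frac{2}{(2-\alpha)(2-\alpha+\alpha\beta^2)}\right\}\right).$$
The first branch is attained by $S_t=Y_t$. The second is attained by $S_t=S_{t-1}\wedge Y_t$ at even times and $S_t=S_{t-1}\vee Y_t$ at odd times. The lower bound holds at every finite horizon.

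The homogeneous optimum is $(1-\alpha^2\beta^4)/4$. A clock therefore helps exactly when $(2-\alpha)(2-\alpha+\alpha\beta^2)<2$, which holds for every $\delta$ once $\epsilon$ is small. Only the parity of the time is ever needed.

The proof shows that each AND or OR step contracts the miscalibration of one fixed readout. The rest of the risk telescopes.

### 4.2 Three or More Clocked States

Let $L_1=\ln(1/\epsilon)$, $L_{i+1}=\ln L_i$, and
$$\gamma=\frac{\ln(1/(1-\delta))}{\ln((1-\delta)/\delta)}.$$

**Theorem 2 (Slow-switching hierarchy).** Fix $\delta$ and $K\ge3$. As $\epsilon\downarrow0$,
$$\mathcal E_K\asymp\begin{cases}(\epsilon L_1)^{1/(1+\gamma)},&K=3,\\ \epsilon\,L_1^{1+\gamma}L_2,&K=4,\\ \epsilon\,L_1L_2\,L_{K-3}^{\gamma}L_{K-2},&K\ge5.\end{cases}$$
The implied constants depend only on $\delta$ and $K$. Deterministic periodic predictors attain these orders.

These predictors use two states to hold the current verdict and the other $K-2$ to test whether it should change. The converse shows that no other use of the states improves the order.

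## 5 Implications for Predictive Memory Complexity

**Corollary 1 (Exact bit budgets).** Fix $\delta$ and $\sigma$. For all sufficiently small $\epsilon$, $B^\star_{\rm ex}(\epsilon L_1^\sigma)$ equals $2$ if $\sigma>1+\gamma$, and equals $3$ if $1<\sigma\le1+\gamma$. If $\sigma\le1$, it tends to infinity.

Indeed, Theorem 1 keeps $J_t$ bounded away from $1$ on average, so $\mathcal E_2$ does not vanish. The remaining claims follow by comparing the target with Theorem 2.

PMC's upper bounds need order $\log(1/\epsilon)$ bits for these targets. The gain is also visible at moderate parameters. In PMC's example $\epsilon=1/50$, $\delta=3/10$, the best homogeneous bit has risk $0.2441$, the clocked bit $0.2405$, and the two-observation window $0.2402$. As $\epsilon\downarrow0$, the last two risks have the same limit.

## 6 Conclusion

A schedule that knows nothing about the data changes the optimal one-bit predictor, and lets two bits follow a slow source with excess risk $\epsilon^{1-o(1)}$. No fixed memory reaches order $\epsilon L_1L_2$. We have not determined the leading constants for $K\ge3$.

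## References

- Anonymous. Predictive memory complexity: Persistent-state requirements for continual prediction. Under review, ICLR 2027.
- T. Berg, O. Ordentlich, O. Shayevitz. Statistical inference with limited memory: A survey. arXiv:2312.15225, 2023.
- J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.
- T. Cover. Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 1969.
- T. Cover, M. Freedman, M. Hellman. Optimal finite memory learning algorithms for the finite sample problem. *Inform. Control*, 1976.
- P. Feng, C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.
- M. Hellman, T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.
- R. Khasminskii, O. Zeitouni. Asymptotic filtering for finite state Markov chains. *Stochastic Process. Appl.*, 1996.
- J. Koplowitz. Necessary and sufficient memory size for m-hypothesis testing. *IEEE Trans. Inform. Theory*, 1975.
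- D. Monte, M. Said. Learning in hidden Markov models with bounded memory, 2010; The value of (bounded) memory in a changing world, 2013. Technical reports.
- E. Moore, C. Shannon. Reliable circuits using less reliable relays. *J. Franklin Inst.*, 1956.
- J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.
- W. P. Tay, J. Tsitsiklis, M. Win. On the subexponential decay of detection error probabilities in long tandems. *IEEE Trans. Inform. Theory*, 2008.
- Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

## A Proofs for One Clocked Bit

**Coordinates.** For a label $\sigma$, put $q=\Pr(S_t=\sigma)$ and $x=|\mathbb E[H_t\mathbf 1\{S_t=\sigma\}]|/\beta$. Both labels give the same $x$, and $\beta x\le\min(q,1-q)$. Then
$$f:=\frac{J_t}{\beta^2}=\frac{x^2}{q}+\frac{x^2}{1-q},$$
with $f=0$ for a constant bit. One step of the hidden chain sends $(q,x)$ to $(q,\alpha x)$. So does *resampling*: replacing the bit, with probability $1-\alpha$, by an independent draw from its marginal law.

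**Threshold rules.** With all later rules fixed, each present or later $f$ is convex in the pair $(\Pr(S_t=1),\mathbb E[H_tS_t])$. The pairs attainable in one step form a polygon. Its vertices are obtained by thresholding the four cells $(S_{t-1},Y_t)$ in posterior order.

To maximize a sum of values of $f$, we may therefore replace the rules by threshold rules, from first to last. The two extreme cells are those in which the label and the observation agree. Up to relabeling, this leaves four kinds of rule:

- a *constant*;
- a *copy* of $Y_t$, giving $(q,x)=(\frac12,\frac12)$ and $f=1$;
- a *hold* of $S_{t-1}$, giving $(q,\alpha x)$;
- a *gate* (AND or OR), which isolates the event that a chosen old label, of probability $q$, is confirmed by $Y_t$.

Put $z=\alpha\beta^2$. Let $q'$ be the probability of the complement of the isolated event. A gate gives
$$x'=\frac{\alpha x+q}{2},\qquad q'=1-\frac{q+zx}{2}. \tag{2}$$
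Define
$$k=2-\alpha,\quad r=\frac{k+z}{2k}\in(\tfrac12,1),\quad b=\frac1k,\quad a=\frac br,\quad f^*=ab=\frac2{k(k+z)}.$$

### A.1 Gates

**Lemma 1.** There is $\nu\in[0,4r]$ such that every gate with $0<q<1$ satisfies
$$f'-f^*\le r(f-f^*)+\nu(x'-x).$$
Under alternating AND and OR, $f\to f^*$.

*Proof.* Put $X=x-bq$ and $W=x-a(1-q)$. Then $f=D+\Lambda$, where
$$D=\frac{X^2}q+\frac{W^2}{1-q},\qquad \Lambda=2(a+b)x-b^2q-a^2(1-q).$$
Substitution in (2) gives
$$X'=rW-\epsilon X,\qquad W'=cX,\qquad c=(\alpha-az)/2\in[0,\alpha/2].$$
Since $zx\le\alpha q$, we have $q'\ge(1-q)+\epsilon q$. Also $1-q'\ge q/2$. By Cauchy–Schwarz,
$$D'\le r^2\frac{W^2}{1-q}+(\epsilon+2c^2)\frac{X^2}q\le rD, \tag{3}$$
because $\epsilon+2c^2\le\epsilon+\alpha/2=\frac12$.

The functions $\Lambda'-r\Lambda$ and $x'-x=-kX/2$ are affine in $(q,x)$. On the line $X=0$ we have $q'=1-rq$, and hence
$$\Lambda=(a+b)^2q-a^2,\qquad\Lambda'=r(a+b)^2q-b^2.$$
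So $\Lambda'-r\Lambda=(1-r)ab$ on that line, and in general
$$\Lambda'-r\Lambda=(1-r)f^*+\nu(x'-x)$$
for some constant $\nu$. Adding (3) proves the inequality.

Comparing coefficients of $q$ gives
$$\nu=(1+r)\,a(2-ah),\qquad h=(1-r)(1+2r).$$
As $a\le1/r\le2$ and $h\le1$, we have $\nu\ge0$. For the upper bound there are two cases.

- If $h\le r$, then $a(2-ah)$ increases for $a\le1/r$, so $\nu\le4r-(1-r)^2(1+2r)/r^2$.
- If $h>r$, then $2r^2<1$, so $2rh-1=(2r-1)(1-2r^2)\ge0$. Thus $\nu\le(1+r)/h\le4r$.

Alternation iterates (2) without relabeling. By (3), $D\to0$, so $X,W\to0$ and $f\to ab$. ∎

### A.2 Holds

**Lemma 2.** Every one-bit predictor has $f\le2/(1+\beta^2)$ at all times. Consequently $f\le f^*$ immediately after a hold.

*Proof.* By resampling, it suffices to prove the first claim for $\alpha=1$, where $z=\beta^2$. We may use threshold rules. With $x_\circ=2/(3+z)$, we show by induction that
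$$x\le x_\circ,\qquad x+\max(q,1-q)\le2x_\circ,\qquad f\le2/(1+z).$$
Constants and copies satisfy these bounds, and holds preserve them.

After a gate, $x'=(x+q)/2\le x_\circ$ and $q'\ge\frac12$. Moreover $x'+q'=1+(1-z)x/2\le2x_\circ$. It remains to bound $f'$.

Suppose $q\ge\frac12$, so that $q'\le\frac34$. The function $f$ is convex and increases with $x$. It is therefore enough to check the points $(\frac12,x_\circ)$, $(x_\circ,x_\circ)$ and $(\frac34,2x_\circ-\frac34)$. The values there are
$$4x_\circ^2,\qquad \frac{x_\circ}{1-x_\circ}=\frac2{1+z},\qquad\frac{(7-3z)^2}{3(3+z)^2}.$$
The first is at most the second. So is the third, since $(7-3z)^2(1+z)\le49+28z\le6(3+z)^2$.

Suppose $q\le\frac12$. Put $\chi=x^2/(q(1-q)-zx^2)$, so that the required bound reads $\chi\le2/(1-z)$. Expansion gives
$$4\big(q'(1-q')-zx'^2\big)=2\big(q(1-q)-zx^2\big)+(1-z)q^2+2zx(1-2q)+z(1-z)x^2.$$
Drop the last two terms and apply Cauchy–Schwarz to $4x'^2=(x+q)^2$. This gives $\chi'\le\chi/2+1/(1-z)$ and completes the induction.

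For general $\alpha$, a hold leaves $f\le2\alpha^2/(1+\beta^2)$. This is at most $f^*$ because $\alpha k\le1$. ∎

### A.3 Proof of Theorem 1

Achievability follows from (1) and Lemma 1. For the converse, put $d_t=f_t-\max(1,f^*)$. Suppose some randomized predictor has $\Sigma=\sum_{t=1}^nd_t>0$. Choose $n$ minimal, and then take threshold rules. Minimality has three consequences.

- We have $d_n>0$.
- Step 1 is a copy, and no later step is a copy or a constant. Otherwise the sum splits into sums belonging to shorter predictors.
- No step is a hold. By Lemma 2 a hold has $d_t\le0$. We could delete it and resample at the start of the next step, leaving all later terms unchanged.

Thus steps $2,\dots,n$ are gates. Lemma 1 remains true with $\max(1,f^*)$ in place of $f^*$. Summing it gives
$$\Sigma-d_1\le r(\Sigma-d_n)+\nu(x_n-\tfrac12).$$
Since $f_n\ge4x_n^2\ge4x_n-1$ and $f_1=1$, we have $x_n-\frac12\le(d_n-d_1)/4$. As $d_1\le0<d_n$,
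$$(1-r)\Sigma\le(1-\nu/4)\,d_1-(r-\nu/4)\,d_n\le0,$$
a contradiction. Equation (1) finishes the proof. ∎

## B Achievability for Three or More States

**Conventions.** The letters of Appendix A are now reused. Constants $c,C>0$ depend only on $\delta$ and the state bound. Put
$$p=1-\delta,\qquad\lambda=p/\delta,\qquad\rho=\frac{\ln p}{\ln\delta}=\frac\gamma{1+\gamma}.$$
Let $\ln^{(i)}$ be the $i$-fold logarithm. For $j\ge2$ and large $w$, define
$$\theta_j(w)=w\,(\ln^{(j-2)}w)^\gamma\ln^{(j-1)}w,\qquad \tau_2=\theta_2,\qquad\tau_j(w)=\theta_j(w)\ln w\quad(j\ge3).$$

The majority of the last $CL_1$ observations errs with probability $O(\epsilon L_1)$, which is negligible against every rate in Theorem 2. By (1), it suffices to show that the optimal long-run average of $e_t$ has order
$$(\epsilon L_1)^{1-\rho}\quad(K=3),\qquad\epsilon\,\tau_{K-2}(L_1)\quad(K\ge4). \tag{4}$$

A *program* is a time-varying randomized finite-state machine. It has *live* states and two absorbing states, *accept* and *reject*. Under $P_z$ it reads independent symbols equal to $z$ with probability $p$. *Mirroring* exchanges $0$ with $1$ and accept with reject.

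**Formulas.** Consider read-once AND/OR formulas of depth $j$ with a top AND. A program can evaluate one with $j$ live states, accepting only at the last step. Indeed, each additional level needs one more state to record that the current subformula is settled.

Let $N_j(a,b)$ be the least length of such a formula with $P_0(\text{accept})\le e^{-a}$ and $P_1(\text{reject})\le e^{-b}$. Take $k$ minimal with $\lambda^k\ge2ea$. An AND of $\lceil ap^{-k}\rceil$ ORs, each of $k$ symbols, shows that $N_2(a,1)\le C\theta_2(a)$.

An AND of $m$ mirrored formulas gives
$$N_{j+1}(a,b)\le m\,N_j(b+\ln m,\ a/m).$$
Use $m=\lceil a\rceil$ for $j=2$ and $m=\lceil a/\ln\ln a\rceil$ for $j\ge3$. By induction, $N_j(a,\ln a)\le C\tau_j(a)$ for all $j\ge3$.

**The predictor.** Take a formula of depth $K-2$ and length $n$, with $P_0(\text{accept})=u\le\frac12$ and $P_1(\text{accept})=q$. Keep two verdict states and work in rounds of length $n$.

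In odd rounds, verdict 1 waits while verdict 0 evaluates the formula. Rejection returns to verdict 0 for the rest of the round, and acceptance moves to verdict 1. Even rounds are mirrored. The guess is always the last verdict held.

Over two rounds without a switch, a wrong verdict is corrected with probability at least $q/2$. A right verdict is lost with probability at most $u$. The long-run error is therefore at most $C(u+n\epsilon)/q$.

For $K\ge4$, take $a=L_1$ above. For $K=3$, take the AND of $n$ symbols with $\delta^n\asymp\epsilon L_1$, so that $q=u^\rho$. Both choices attain (4).

## C Converse for Three States

The probabilities $(a_0,a_1)$ of a one-step transition under $P_0,P_1$ lie in the convex hull of $(0,0)$, $(1,1)$, $(p,\delta)$ and $(\delta,p)$. Hence
$$a_0\le\lambda a_1,\qquad a_0\le a_1^\rho. \tag{5}$$
The second bound passes to products along a fixed path of states.

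Put $\Gamma(n)=(n/\ln(en))^{1-\rho}$. It satisfies
$$\Gamma(\theta_2(w))\asymp w,\qquad\Gamma(m)\le C(m/n)^{(1-\rho)/2}\,\Gamma(n)\quad(1\le m\le n). \tag{6}$$

**Lemma 3 (Excursions).** Let $P_1$ be a probability law. At each time $t<n$, fix a *source* state of $P_1$-probability at least $1/8$, and at most one other state, the *runner*. At each time $t\le n$, fix a target set that excludes the runner.

Let $\pi^z_t$ be the $P_z$-probability of passing from the source at time $t$ to a target with only runners in between. Put $X_z=\sum_t\pi_t^z$. Then
$$\pi_t^0\le C(\pi^1_t)^\rho,\qquad X_0\le C\,\Gamma(n)\,(X_1^\rho+X_1).$$
The first bound holds from any starting state.

*Proof.* Let $C_0=8\lambda/\rho$, so that $C_0v^\rho$ has slope at least $\lambda$ on $(0,8]$. Suppose $(a_0,a_1)$ and $(b_0,b_1)$ satisfy (5). Then the map
$$(u,v)\mapsto(a_0u+b_0,\ a_1v+b_1)$$
preserves the inequality $u\le C_0v^\rho$ as long as the second coordinate stays at most $8$. Backward induction gives the first bound.

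Group the starting times into blocks of length $k=1+\lfloor\log_\lambda\Gamma(n)\rfloor$. Excursions that finish within their block read at most $k$ symbols. They contribute at most $\lambda^kX_1$ to $X_0$.

The other excursions from a block all occupy the runner just after it. Their summed conditional probabilities of reaching the current runner evolve by the same map. The $P_1$-sum is at most $8$, because different last visits to the source are disjoint events.

Combining this with the first bound for the continuation, their $P_0$-weight is at most $C_0^2$ times the $\rho$-th power of their $P_1$-weight. Sum over the $O(n/\ln(en))$ blocks using concavity. ∎

**Proof of the lower bound for $K=3$.** Put $R=(\epsilon L_1)^{1-\rho}$ and $n=\lfloor c_1R/\epsilon\rfloor$, so that $\Gamma(n)R^\rho\le Cc_1^{1-\rho}$. We show that $e_t\ge cR$ for every $t>n$.

Assume $e_t\le R$. Let $s\ge t-n$ be minimal such that the error is at most $R$ throughout $[s,t]$. One step reduces the MAP error by at most a factor $2\delta$. So either $s=t-n$ or $e_s\ge2\delta R$. We may assume $s<t$.

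Let $y_i^z$ maximize $\Pr(S_i=y,Z_i=z)$ over $y$. This maximum is at least $1/6$. Let $P_z$ be the law conditioned on $Z\equiv z$ on $[s,t]$. For $i\in[s,t]$ and small $\epsilon$,
$$P_z(y^z_i)\ge1/8,\qquad P_z(y_i^{1-z})\le4R.$$

Take the third state as the runner. *Upward* excursions have sources $y_i^0$ and targets $y_i^1$, except that at time $t$ the targets are all states with MAP guess 1. *Downward* excursions are mirrored. Write $X_z$ and $X_z'$ for the corresponding sums.

On any trajectory, the number of upward excursions is at most the number of downward ones, plus one if the final guess is 1. Taking expectations, and mirroring,
$$X_0\le32R(1+X_0'),\qquad X_1'\le32R(1+X_1).$$
Put $X=\max(X_1,X_0')$. Lemma 3 and its mirror give $X\le C\Gamma(n)R^\rho(1+X)$, so $X\le\frac12$ for small $c_1$. Thus, starting from $y^z_i$ and reading $P_{1-z}$-symbols, the final guess is wrong with probability at least $\frac12$.

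If $s=t-n$, consider the $n$ disjoint events $\{S_i=y_i^0,\ Z_i=0,\ Z_{i+1}=\dots=Z_t=1\}$. Each has probability at least $\epsilon/12$, so $e_t\ge n\epsilon/24\ge cR$.

Otherwise some state at time $s$ has joint probability at least $2\delta R/3$ with each value of $Z_s$. If it is $y_s^0$ or $y_s^1$, we are done. If it is the runner, let $\pi^z$ be its probability of reaching an upward target before a downward one. Its two conditional errors are at least $\pi^0/2$ and $(1-\pi^1)/2$. Since $\pi^1\le C(\pi^0)^\rho$, one of these is at least $c$. ∎

## D Converse for Four or More States

The initial masses under $P_0$ and $P_1$ may now be arbitrary finite measures with the same null states. We discard null states. A program is *rooted* if it starts in one live state with both masses equal to $1$. Write $m_z(t)$ for the live mass.

The *position* of a live state $y$ is $\ln(P_1(y)/P_0(y))$. At time $t$, define the weighted error
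$$G_t(\ell)=P_1(\text{reject})+e^\ell P_0(\text{accept})+\sum_{y\text{ live}}\min\{P_1(y),e^\ell P_0(y)\}.$$
The slopes of $\ln G_t$ lie in $[0,1]$. Also $G_{t+1}(\ell)\ge G_t(\ell)$ unless some position at time $t$ is within $\ln\lambda$ of $\ell$.

A *test* of length $n$ is a rooted program that has absorbed all its mass by time $n$. Its errors are $u=P_0(\text{accept})$ and $v=P_1(\text{reject})$. Its *area* is
$$\int_{\mathbb R}\ln^+\frac{\min(1,e^\ell)}{v+ue^\ell}\,d\ell\ \le\ \ln\frac1u\,\ln\frac1v .$$
The inequality follows by replacing the sum with a maximum. A test with $u=0$ or $v=0$ has area zero. Let $A_j(n)$ be the supremum of the area over tests with at most $j$ live states.

### D.1 Two Live States

**Lemma 4.** A rooted program with at most two live states and $m_1(n)=e^{-s}$ satisfies
$$\ln(1/m_0(n))\le C(s^\rho+s^2)\,\Gamma(n). \tag{7}$$
Moreover, $A_2(n)\le C\Gamma(n)$.

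*Proof.* Let $E$ be the event of being live at time $t<n$ and then entering a given set of states. Decompose $E$ by the last visit, up to time $t$, to the live state of larger $P_0$-mass. After that visit the path is fixed. One of these at most $n$ paths has conditional $P_1$-probability at least $P_1(E)/n$. By the mirror of (5),
$$P_0(E)\ge\tfrac12m_0(t)\,(P_1(E)/n)^{1/\rho}. \tag{8}$$

Split time greedily into maximal phases $[t,t']$ with $m_1(t')\ge(1-c_0)m_1(t)$, for a small constant $c_0$. There are at most $1+s/c_0$ phases.

In a phase, condition $P_1$ on being live at $t$. Apply Lemma 3 with the $P_1$-heavier live state as source and the absorbing states as targets. Then $X_1\le4\min(c_0,s)$, so every $\pi_i^0\le\frac12$. Each visit to the source starts a fatal excursion with conditional probability $\pi_i^0$. Hence
$$m_0(t')\ge P_0(\text{source at }t)\prod_i(1-\pi_i^0)\ge P_0(\text{source at }t)\,e^{-C\min(1,s)^\rho\Gamma(n)}.$$
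By (8), the first source of the next phase has $P_0$-mass at least $\frac12m_0(t')(e^{-s}/2n)^{1/\rho}$. Multiplying over the phases proves (7).

Now take a test with $u=e^{-a}$ and $v=e^{-b}$, where $a,b>0$. Consider the first step that takes a live mass below $\frac12$; by symmetry, say it is $m_1$. Either $v\ge\frac14$, or some step up to then accepts $P_1$-mass at least $1/(4n)$. By (8), $\min(a,b)\le C\ln(en)$ in both cases.

By symmetry again, assume $b\le a$. Put $d=\min(v,1-v)/2$. Let $t\to t+1$ be the first step that accepts $P_1$-mass at least $d/n$. Then $m_1(t)\ge1-v-d=:e^{-s}$, and (7) and (8) give
$$a\le C\ln(en/d)+C(s^\rho+s^2)\Gamma(n).$$
If $b\ge1$, then $s\le Ce^{-b}$ and $\ln(1/d)\le b+1$. If $b<1$, both $s$ and $\ln(1/d)$ are at most $C\ln(2/b)$. In either case $ab\le C\ln^2(en)+C\Gamma(n)\le C\Gamma(n)$. ∎

### D.2 Windows of Positions

**Lemma 5.** Let $j\ge2$, and let $W$ be an interval of sufficiently large length $w$. Suppose $W$ contains at most $j$ positions at each time $t<n$. Call such a time *active* if $W$ contains at least one position, and let $N$ count the active times. Then
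$$\inf_{\ell\in W}\ln\frac{G_0(\ell)}{G_n(\ell)}\le\frac{CN}{\theta_j(w)}. \tag{9}$$
For $j\ge3$, the same holds with $G_t-h$ in place of $G_t$. Here $h$ is any constant such that, at all times, $G_t>h$ on $W$ and $P_1$-mass at least $h$ is positioned left of $W$.

*Proof.* We prove (9) by induction on $j$, together with
$$A_j(n)\le Cn^2/\theta_j(n)\qquad(j\ge3,\ n\text{ large}). \tag{10}$$
Steps 1 and 2 derive (9) from the area bound for the same $j$, which for $j=2$ is Lemma 4. Step 3 derives (10) for $j$ from (9) for $j-1$.

**Step 1 (stopping at the boundary).** Rescale $P_0$ so that $W$ is centered at $0$, and fix $|\ell|\le w/8$. Call a state *low* if it is reject or lies left of $W$. Call it *high* if it is accept or lies right of $W$. At time $n$, instead classify every live state as low or high by comparing its position with $\ell$.

Let $\hat v$ be the $P_1$-mass of trajectories whose first classified state is low. Let $\hat u$ be the $P_0$-mass of those whose first classified state is high. Put $\widehat G=\hat v+e^\ell\hat u$. We claim that
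$$G_n(\ell)\ge(1-\kappa)\widehat G(\ell) \tag{11}$$
in each of two cases:

- (a) $N\le cw$ and $\kappa=0$;
- (b) $j=2$ and $\kappa=C_1N/\theta_2(w)\le\frac12$, for a large constant $C_1$.

An *upcrossing* passes from a low state to a high one with only states of $W$ in between. Let $U_z$ be the total $P_z$-mass of upcrossings, counted with multiplicity. Define $D_z$ likewise for downcrossings. Then
$$G_n=\hat v+D_1-U_1+e^\ell(\hat u+U_0-D_0).$$
Since $e^{|\ell|-w/4}\le\frac12$, (11) follows from
$$U_1\le e^{-w/4}U_0+\kappa(\hat v+D_1) \tag{12}$$
and its mirror.

An upcrossing starts at a position at most $-w/2$ and reads at most $N+1$ symbols. This proves (12) in case (a), including $N=0$.

In case (b), number the active times consecutively. Between entry and exit, a crossing splits into dyadic intervals, at most two of each length $2^k\le N$. A *piece* specifies such an interval and its two end states, and requires staying in $W$. Call a piece *rare* if its conditional $P_1$-probability is at most $d_k=\frac\kappa8(2^k/N)^2$.

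At any time, the $P_1$-mass whose latest classified state was low is at most $\hat v+D_1$. Upcrossings with a rare piece therefore have total mass at most
$$(\hat v+D_1)\sum_k4(N/2^k)\,d_k\le\kappa(\hat v+D_1).$$
For any other upcrossing, (7) and (6) bound the summed log-likelihood ratios of its pieces by
$$C\sum_k\ln^2(1/d_k)\,\Gamma(2^k)\le C\ln^2(8/\kappa)\,\Gamma(N)\le C\ln^2(8/\kappa)\,(\kappa/C_1)^{(1-\rho)/2}\,w.$$
For large $C_1$ this is at most $w/8$. Entry and exit add at most $2\ln\lambda$, which proves (12).

**Step 2 (from area to windows).** Put $N_0=\lfloor c\,\theta_2(w)\rfloor$ if $j=2$, and $N_0=\lfloor cw\rfloor$ otherwise, with $c$ small.

Suppose $N\le N_0$. Choose a subinterval of length $w/(j+1)$ that contains no position at time $0$. For this subinterval $\widehat G=G_0$, so (11) gives (9).

Otherwise, split time into at most $2N/N_0$ blocks, each with at most $N_0$ active times. In a block, the stopped program started from any state of $W$ is a test of length at most $N_0$ with at most $j$ live states. It depends on $\ell$ only through its last rule, which is a mixture of at most $4^j$ deterministic rules.

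A ratio of sums is at most the largest ratio of corresponding terms. Hence
$$\int_{-w/8}^{w/8}\ln^+(G_{\rm start}/\widehat G)\le j4^jA_j(N_0).$$
By (11), the average of $\ln(G_{\rm start}/G_{\rm end})$ over this interval is at most
$$2\kappa+CA_j(N_0)/w\le CN_0/\theta_j(w).$$
Summing over the blocks proves (9).

For $j\ge3$ we have $\kappa=0$, and the initially low mass is a common summand of $G_{\rm start}$ and $\widehat G$. So $h$ may be subtracted throughout.

**Step 3 (adding a live state).** Take a test with at most $j\ge3$ live states. Put
$$\phi(\ell)=v+ue^\ell,\qquad w=\tfrac1{24}\ln n,\qquad\eta=w/\theta_{j-1}(w)\asymp n/\theta_j(n).$$
Call a time *clustered* if all positions lie in an interval of length $w$. Set $t_0=0$. Let $t_{k+1}$ be the first clustered time at which $m_0m_1$ is at most $e^{-2w}$ times its value at $t_k$. Write
$$n_k=t_{k+1}-t_k,\qquad \mu_k=\ln\big(m_1(t_k)/m_0(t_k)\big).$$

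Stop at the first $k$ for which no live mass remains or $m_1(t_k)\le n^{-1/4}\phi(\mu_k)$. At that time $G_{t_k}\le(1+n^{-1/4})\phi$ everywhere. Also $G_0\le\phi$ for $|\ell|>n\ln\lambda$. The area is therefore at most
$$Cn^{3/4}+\sum_k\int F_k,\qquad F_k=\ln^+(G_{t_k}/G_{t_{k+1}}).$$

The number $\ln(m_1/m_0)$ always lies between the extreme positions. So at clustered times in $[t_k,t_{k+1})$, all positions are within $3w$ of $\mu_k$. Any window of length $w$ that avoids this range thus contains at most $j-1$ positions throughout $[t_k,t_{k+1})$.

The function $F_k$ is 1-Lipschitz, has compact support, and has at most $2j+1$ monotone pieces. If $M=\max F_k$, its total variation is at most $CM$, and $\int F_k\ge M^2$.

Tile the line by windows of length $w$. Apply (9) for $j-1$ to all but the boundedly many windows near $\mu_k$. Each time is active for at most $j$ windows, so $\int F_k\le C\eta n_k+CwM$. Using $M^2\le\int F_k$,
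$$\int F_k\le C\eta n_k+Cw^2. \tag{13}$$

It remains to absorb the terms $w^2$. At most $2\sqrt n$ of the intervals reject $P_1$-mass above $v/\sqrt n$ or accept $P_0$-mass above $u/\sqrt n$. Consider any other interval. By symmetry, suppose $m_0$ falls during it by a factor of at least $e^w$.

Discard the mass absorbed before $t_k$, and take $\ell\in[\mu_k-5w,\mu_k-4w]$. The weighted error starts at $e^\ell m_0(t_k)$. Because the construction did not stop at $k$, it ends at no more than
$$e^{\ell-w}m_0(t_k)+n^{-1/2}\phi(\mu_k)\le\big(e^{-w}+n^{-1/4}e^{5w}\big)e^\ell m_0(t_k)=2e^{\ell-w}m_0(t_k).$$
Now (9) for $j-1$ gives $w-\ln2\le Cn_k/\theta_{j-1}(w)$, so $w^2\le C\eta n_k$.

Summing (13), the area is at most $C\eta n+C\sqrt n\,w^2+Cn^{3/4}$. This proves (10). ∎

### D.3 Detection Delay

**Lemma 6.** Let $j\ge2$ and let $a$ be large. Suppose a rooted program has at most $j+1$ live states and never rejects. If at time $n$ it has $P_0(\text{accept})\le e^{-a}$ and $P_1(\text{accept})\ge\frac12$, then $n\ge c\,\tau_j(a)$.

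*Proof.* Since $m_0\ge\frac12$, some position is always below $1$. Every window in $[1,\infty)$ therefore contains at most $j$ positions.

For $j=2$, apply (9) on $[1,a-2]$, where $G_0=1$ and $G_n\le\frac12+e^{-2}$.

For $j\ge3$, define the nondecreasing function
$$F(\ell)=\min_{t\le n}P_1(\text{live at time }t\text{ with position}<\ell)\le\tfrac12.$$
Put $w=\sqrt a$ and $\ell_i=1+2iw$ for $0\le i\le w/4$. At least $cw$ indices satisfy $F(\ell_{i+1})-F(\ell_i)\le C/w$.

For such an index, put $h=F(\ell_i)$, and let $t$ attain the minimum defining $F(\ell_{i+1})$. On $[\ell_i,\ell_i+w]$,
$$G_0-h\ge\tfrac12,\qquad 0<G_t-h\le C/w+e^{-w}+e^{1-a/2}.$$
By Lemma 5, this window has at least $c\,\theta_j(w)\ln w$ active times. Each time is active for at most $j$ of these disjoint windows. Hence $n\ge cw\,\theta_j(w)\ln w\asymp\tau_j(a)$. ∎

### D.4 Completion of the Proof of Theorem 2

Let $K\ge4$. Suppose a predictor's long-run average MAP error is below $R$. We may assume $R\le\epsilon^{3/4}$, since larger values already exceed (4). Put $n=\lceil32R/\epsilon\rceil$. Break MAP ties in favor of 1, so that at most $K-1$ states guess 0 at any time.

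For each $s$, run the predictor for $n$ steps from the law of $S_s$ given $Z_s=0$. Accept at the first time after $s$ at which it guesses 1. Treating the initial draw as part of the first step, this is a rooted program with at most $K-1$ live states.

Let $u_s=P_0(\text{accept})$ and $q_s=P_1(\text{no acceptance})$. The hidden state stays at 0 on $[s,s+n]$ with probability at least $\frac14$, so
$$u_s\le4\sum_{t=s+1}^{s+n}e_t .$$
For fixed $t$, the events $\{Z_s=0,\ Z_{s+1}=\dots=Z_{s+n}=1\}$ with $t-n\le s<t$ are disjoint. Each has probability at least $\epsilon/4$, and on it a failure to accept forces an error at time $t$. Thus
$$\frac\epsilon4\sum_{s=t-n}^{t-1}q_s\le e_t .$$

The long-run averages of $u_s$ and $q_s$ are therefore at most $4nR$ and $1/8$. By Markov's inequality, some $s$ has both $q_s\le\frac12$ and $u_s\le8nR\le\epsilon^{1/3}$.

Lemma 6, with $j=K-2$ and $a=L_1/3$, gives $n\ge c\,\tau_{K-2}(L_1)$. Hence $R\ge c\,\epsilon\,\tau_{K-2}(L_1)$. Together with Appendices B and C, this proves (4) and Theorem 2. ∎
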